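# Exact Sampling at Polylogarithmic Cost under High-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Gürbüzbalaban, Islam, Yao and Zhu analyzed $P$-th order Langevin Monte Carlo for smooth, strongly log-concave targets whose potential has a small derivative of some order $\alpha$. Their mixing time is a power of the dimension $d$ and of the inverse Wasserstein accuracy $1/\epsilon$. We show that under the same hypotheses the target can be sampled with no error, in $O(\log^2 d)$ Markov transitions and $O(\alpha^2\log^5 d)$ gradient evaluations on average. Exact sampling at polylogarithmic cost extends to a class of analytic potentials that includes Bayesian logistic regression with an arbitrary design. We also prove that without high-order smoothness, exact sampling needs $\Omega(\sqrt d)$ gradient evaluations.

## 1. Introduction

Drawing samples from a density $\mu(\theta)\propto e^{-U(\theta)}$ on $\mathbb R^d$ is a basic task in Bayesian statistics and machine learning. Langevin algorithms do so by discretizing a process that leaves $\mu$ invariant. The simplest such process is

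$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dB_t ,$$

whose discretization was analyzed non-asymptotically in [Dal17]. Adding a velocity variable makes the paths smoother. For smooth and strongly convex $U$, this brings the cost of 2-Wasserstein accuracy $\epsilon$ to $\widetilde O(d^{1/2}/\epsilon)$ [CCBJ18], and randomized midpoints bring it to $\widetilde O(d^{1/3}/\epsilon^{2/3})$ [SL19]. A third variable was added in [MMW+21].

Dang et al. [DGI+25] treat every order $P\ge3$. Under a smallness condition on one high derivative of $U$ (Condition H2 below), their main theorem gives the mixing time

$$\widetilde O\big((d/\epsilon^2)^{1/\mathcal R}\big),\qquad \mathcal R=4\ \text{ if } P=3,\qquad \mathcal R=2P-1\ \text{ if } P\ge4 .$$

This is the rate that their step size yields. Their statement prints $1/(2\mathcal R)$ as the exponent of $1/\epsilon$, and our comparison holds for either exponent. Their algorithm uses a Taylor polynomial of $\nabla U$. A gradient-only scheme for high-order Langevin dynamics appears in [MZLL26].

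The general theory has advanced since then. Under strong convexity and smoothness alone, the dimension dependence fell to $d^{1/3}$ at high accuracy [CCRZ26] and to $d^{1/6}$ in Wasserstein distance [CCLZ26]. It then fell to an arbitrarily small power [Ope26, GYH+26]. It cannot be polylogarithmic in that generality, because $\exp(\Omega(\log^{1/3}d))$ queries are necessary [ZS26]. Polylogarithmic cost is known for some structured targets, such as logistic regression with incoherent data [LSV18].

All of these samplers are approximate. Exact gradient-based samplers are known in fixed dimension [OW26], but we know of no earlier one for the classes below whose cost is subpolynomial in $d$. We ask whether the hypotheses of [DGI+25] allow both the power of $d$ and the error $\epsilon$ to be removed, and we show that they do. Table 1 gives the comparison.

| Reference | Assumptions on $U$ | Error | Cost |
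|---|---|---|---|
| [SL19] | H1 | $\mathrm{Wass}_2\le\epsilon$ | $\widetilde O(d^{1/3}\epsilon^{-2/3})$ |
| [DGI+25] | H1, H2 | $\mathrm{Wass}_2\le\epsilon$ | $\widetilde O((d/\epsilon^2)^{1/\mathcal R})$ transitions |
| [MZLL26] | H1, smooth up to order $P$ | $\mathrm{Wass}_2\le\epsilon$ | $\widetilde O(d^{1/2}\epsilon^{-1/(P-1)})$ |
| [GYH+26], after [Ope26] | H1 | $\mathrm{TV}\le\epsilon$ | $O_s((d/\epsilon)^s)$ for every $s>0$ |
| Corollary 2.2 | H1, H2 | none | $O(\log^2d)$ transitions, $O(\alpha^2\log^5d)$ gradients |
| Theorem 2.12 | H1, S2 | none | $(1+A_*)\,\mathrm{polylog}(d,A_*)$ |

*Table 1. Dependence on $d$ and $\epsilon$ at a fixed condition number. Costs are gradient evaluations unless stated otherwise. The last two rows are expectations.*

The paper makes three contributions.

- We construct an exact sampler for potentials with a bounded derivative of some order $\alpha\ge3$ (Theorem 2.1). It evaluates only $\nabla U$. Under the hypotheses of [DGI+25], its cost is polylogarithmic in $d$ and free of $\epsilon$.
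- We extend it to potentials that are analytic with respect to a weak seminorm (Theorem 2.12). This covers logistic regression, which [DGI+25] study only numerically.
- We prove a lower bound for exact sampling from derivative information (Theorem 2.14). For $\alpha$ of order $\log d$, it shows that Theorem 2.1 is optimal up to logarithmic factors over the range $1\le A\le\sqrt d$ of its smoothness parameter.

In place of the $P$-th order diffusion we use Hamiltonian dynamics with refreshed velocities. Several ingredients come from earlier work:

- Backward iteration is the idea behind coupling from the past [PW96, DF99]. We control the infinite past by the record-breaker device of [BCD17].
- Contraction of the exact Hamiltonian step is due to [CV19], and collocation was applied to that step in [LSV18].
- Deciding a rejection test by successive refinement goes back to [Dev86]. It was combined with almost sure error bounds in [BM18].
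- Gaussian observations of halving variance are a form of stochastic localization [Eld13], used for approximate sampling in [Ope26, GYH+26].
- Our last step uses the Poisson test of [BPR06]. See [CCDR26] for rejection sampling from gradients.

The new ingredients are an error certificate for a Hamiltonian step that is computed from gradients, a contraction estimate for Gauss collocation that is uniform in the degree, and regularity estimates which show that the certificate is cheap to satisfy.

Section 2 contains the theorems and their proofs. Section 3 gives examples, and Section 4 lists what remains open. The technical lemmas are proved in the appendices.

## 2. Main Results

We write $|\cdot|$ for the Euclidean norm, $\xi$ for a standard Gaussian vector in $\mathbb R^d$, and $C$ for universal constants. The norm $\|\cdot\|_{\rm op}$ of a multilinear form is its supremum over unit vectors. For a symmetric form, this supremum is attained with all arguments equal [Ban38].

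**Condition H1.** $U\in C^2(\mathbb R^d)$ and $mI\preceq\nabla^2U\preceq LI$ with $m>0$. We put $\kappa=L/m$.

The second hypothesis of [DGI+25] reads as follows, with $L_\alpha=\sup_\theta\|\nabla^\alpha U(\theta)\|_{\rm op}$.

**Condition H2.** For some integer $\alpha$, $U\in C^\alpha$ and

$$(L_\alpha/\alpha!)^2\,\widetilde C_1^{\,\alpha}(d+2\alpha)^\alpha\le c\,d\,\eta^{\mathcal R}.$$

Here $c$ and $\widetilde C_1$ are dimension-free constants, and $\eta=(\epsilon^2/(2\widetilde C_1d))^{1/\mathcal R}$ is the step size in their theorem.

We ask only that the derivative be bounded, and we track the dependence on the bound.

**Condition S1.** For some integer $\alpha\ge3$, $U\in C^\alpha$ and $\|\nabla^\alpha U\|_{\rm op}\le L_\alpha$ everywhere. We put

$$A=L_\alpha^{1/\alpha}\sqrt{d/L}.$$

Algorithms work with exact real numbers and may draw from one-dimensional laws that do not involve $U$. They receive the constants in the conditions and a point $\theta_0$ with $|\nabla U(\theta_0)|\le\sqrt{Ld}$. From any $\theta$, gradient descent finds such a point in $O(\kappa\log(2+|\nabla U(\theta)|/\sqrt{Ld}))$ steps.

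### 2.1. Exact Monte Carlo Algorithm under a Derivative Bound

#### 2.1.1. The algorithm and its cost

A *transition* of our algorithm is one numerical Hamiltonian step with a Gaussian initial velocity. The next two results are proved at the end of Section 2.1.3.

**Theorem 2.1.** *Assume H1 and S1. The algorithm of Section 2.1.2 accesses $U$ only through $\nabla U$, stops almost surely, and returns a point whose law is exactly $\mu$. In expectation it makes at most $C\kappa\log^2(2\kappa d)$ transitions and at most*

$$C\alpha\kappa\Big(1+(\kappa^2A^\alpha)^{1/(\alpha-1)}\Big)\log^5(2\kappa d)$$

*gradient evaluations.*

**Corollary 2.2.** *Assume H1, and assume H2 for some $\epsilon\le1$. Then $\mu$ can be sampled exactly with $O(\log^2(2d))$ transitions and $O(\alpha^2\log^5(2d))$ gradient evaluations in expectation. The implied constants depend only on $m,L,c,\widetilde C_1$.*

**Remark 2.3.** The transition count is the quantity to compare with the mixing time in [DGI+25], and it does not depend on $\alpha$. In both algorithms the work per transition grows with $\alpha$. Remark 2.11 gives a version with a deterministic budget.

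#### 2.1.2. Derivation of the sampling scheme

The scheme defines an exact sample as the limit of an infinite computation and approximates it with guaranteed error. These approximations suffice to draw a noisy observation of the sample exactly. After logarithmically many observations, the conditional law is close enough to a Gaussian for direct rejection.

**Gaussian observations.** Let $\Theta\sim\mu$ and $J=\lceil\log_2(d+1)\rceil$. For $0\le j<J$, let $Y_j=\Theta+(2^jL)^{-1/2}\xi_j$ with independent standard Gaussian $\xi_j$. Given $Y_0,\dots,Y_{j-1}$, the law of $\Theta$ has potential

$$U_j(\theta)=U(\theta)+\sum_{i<j}\frac{2^iL}{2}|\theta-Y_i|^2 .$$

We draw $Y_0,\dots,Y_{J-1}$ from their successive conditional laws, and then draw $\Theta$ from the density proportional to $e^{-U_J}$.

At stage $j\ge1$, gradient descent from $\theta_{j-1}$ finds $\theta_j$ with $|\nabla U_j(\theta_j)|\le\sqrt{2^jLd}$. At every stage set $V(x)=U_j(\theta_j+(2^jL)^{-1/2}x)$ and $\nu\propto e^{-V}$. Then

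$$\kappa^{-1}I\preceq\nabla^2V\preceq I,\qquad|\nabla V(0)|\le\sqrt d .\tag{1}$$

The task is to sample $\nu*\mathcal N(0,I)$ when $j<J$, and $\nu$ when $j=J$.

Define $\beta$ by $\beta^{\alpha-2}=A^\alpha d^{-\alpha/2}$, so that $\|\nabla^\alpha V\|_{\rm op}\le\beta^{\alpha-2}$. Let $Q_x$ be the Taylor polynomial of degree $\alpha-2$ of $u\mapsto\nabla V(x+u)$. Then

$$|\nabla V(x+u)-Q_x(u)|\le(\beta\|u\|_*)^{\alpha-2}|u| .\tag{2}$$

In this subsection $\|\cdot\|_*=|\cdot|$. Section 2.2 makes a different choice. The algorithm never computes $Q_x$.

**An exact sample from the infinite past.** For $f:[0,1]\to\mathbb R^d$, put $\mathcal Kf(t)=\int_0^t(t-s)f(s)\,ds$. The Hamiltonian trajectory from position $y$ and velocity $v$ solves

$$x(t)=y+tv-\mathcal K[\nabla V(x)](t).\tag{3}$$

Write $\Phi(y,v)=x(1)$. Take independent standard Gaussian vectors $v_1,v_2,\dots$ and define

$$X_k=\lim_{i\to\infty}\Phi(\cdot,v_{k+1})\circ\cdots\circ\Phi(\cdot,v_i)(0).\tag{4}$$

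Thus $X_{k-1}=\Phi(X_k,v_k)$, and Lemma 2.5 shows that $X_0\sim\nu$.

Let $T$ be the last index $i$ with $|v_i|>2i\sqrt d$, or $0$ if there is none. The algorithm draws $T$ first, from a law that depends only on $d$. Given $T$, the $v_i$ are independent, and each is a uniform direction times a possibly truncated chi variable. They are drawn when first needed and are then kept for the whole stage. We also set

$$\rho=1-\frac1{18\kappa},\qquad R_k=1620\,\kappa^2(k+1)\sqrt d .$$

**A numerical transition.** Split $[0,1]$ into $M$ cells of length $h=1/M$. Let $\mathcal If$ be the piecewise polynomial of degree less than $n$ that interpolates $f$ at the $n$ Gauss–Legendre nodes of each cell. Compute

$$z_0(t)=y+tv,\qquad z_{i+1}(t)=y+tv-\mathcal K\mathcal I[\nabla V(z_i)](t),\tag{5}$$

and put $z=z_n$ and $\widehat\Phi(y,v)=z(1)$.

**Its certificate.** Let $\bar n=\alpha(n+1)$. Let $\mathcal G$ consist of the points $\cos(i\pi/(4\bar n))$, $0\le i\le4\bar n$, mapped affinely to each cell. At the endpoints of a cell, $\ddot z$ is taken from within that cell. Define $r(a_*,a)=(\beta ha_*)^{\alpha-2}ha$ and

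$$\mathcal E(z)=2\max_{\mathcal G}|\ddot z+\nabla V(z)|+3\,r\Big(2\max_{\mathcal G}\|\dot z\|_*,\ 2\max_{\mathcal G}|\dot z|\Big).\tag{6}$$

A transition and its certificate together cost at most $M(n^2+4\bar n+1)$ gradient evaluations.

**Approximating $X_0$.** Fix a tolerance $\delta\in(0,1]$ and put

$$\ell_0(\delta)=\lceil\log(3\kappa d/\delta)\rceil,\qquad\Lambda(\delta)=\Big(\frac{\kappa^2A^\alpha}{\delta\sqrt d}\Big)^{1/(\alpha-1)}.\tag{7}$$

Let $C_0$ be a large universal integer. The *run of level* $\ell\ge\ell_0(\delta)$ uses

$$n=C_0\ell,\qquad N=\lceil\kappa n\rceil,\qquad M=\lceil C_0n(1+\Lambda(\delta))\rceil .$$

It starts from $\widehat X_{2N}=0$ and computes $\widehat X_{k-1}=\widehat\Phi(\widehat X_k,v_k)$ for $k=2N,\dots,1$. Denote the curve of the $k$-th step by $z^{(k)}$. The run *succeeds* if

$$T\le N,\qquad\rho^N(|\widehat X_N|+R_N)\le\frac\delta2,\qquad\max_{1\le k\le N}\mathcal E(z^{(k)})\le\frac{\delta}{36\kappa}.\tag{8}$$

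The procedure $\mathrm{Approx}(\delta)$ tries the levels $\ell_0,\ell_0+1,\dots$ and returns $\widehat X_0$ from the first successful run.

**An exact observation ($j<J$).** Put $\delta_i=2^{-i}d^{-1/2}$ and $X^{(i)}=\mathrm{Approx}(\delta_i)$. Each $X^{(i)}$ is computed only if it is needed. Repeat the following until a proposal is accepted.

1. Draw $\xi$ and an independent exponential variable $Z$ of mean one. Set $y=X^{(0)}+\sqrt{1+1/d}\;\xi$ and $W=|\xi|^2-1+2Z$.
2. For $i=0,1,\dots$, let $s_i=|y-X^{(i)}|$. Accept $y$ if $W>(s_i+\delta_i)^2$. Reject it if $W<(s_i-\delta_i)_+^2$. Otherwise pass to $i+1$.

The observation is $Y_j=\theta_j+(2^jL)^{-1/2}y$.

**The last stage ($j=J$).** Here $\nabla^2V\succeq\lambda I$ with $\lambda=d/(d+1)$. Propose $x\sim\mathcal N(-\nabla V(0)/\lambda,\,I/\lambda)$, and draw a unit-rate Poisson process on $[0,1]\times[0,(1-\lambda)|x|^2]$. Accept $x$ if no point lies below the graph of

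$$\psi_x(s)=\langle\nabla V(sx)-\nabla V(0),x\rangle-\lambda s|x|^2 .$$

Repeat until acceptance, and return $\theta_J+(2^JL)^{-1/2}x$.

#### 2.1.3. Proofs

We first state five lemmas, which are proved in Appendix A. The norm $\|\cdot\|_\infty$ is the supremum of $|\cdot|$ over $[0,1]$.

**Lemma 2.4.** *For bounded piecewise continuous $f$,*

$$\|\mathcal Kf\|_\infty\le\tfrac12\|f\|_\infty,\qquad\|\mathcal K\mathcal If\|_\infty\le\tfrac12\|f\|_\infty,\qquad\|\mathcal If\|_\infty\le n\|f\|_\infty .$$

*In particular, the iteration (5) contracts by the factor $1/2$ to a fixed point $\bar z$. For fixed $v$, both $y\mapsto\Phi(y,v)$ and $y\mapsto\bar z(1)$ are $\rho$-Lipschitz.*

**Lemma 2.5.** *The limit (4) exists almost surely and has law $\nu$. For $k\ge1$, it is independent of $v_k$, and $\mathbb P(T>k)\le e^{-k}$. If $k\ge T$, then $|X_k|\le R_k$. Finally, $(\mathbb E|X_0|^4)^{1/4}\le C\kappa\sqrt d$.*

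**Lemma 2.6.** *For all $y$ and $v$, we have $|\widehat\Phi(y,v)-\Phi(y,v)|\le\mathcal E(z)$.*

For a given run, put

$$b=12\sqrt{d+n},\qquad\zeta=\frac{\delta}{10^5\kappa^2n}.$$

We have $\kappa d/\delta\le e^{n/C_0}$ and $n\ge C_0$. Hence, for any given universal $C$, a large enough $C_0$ ensures that

$$C\,(n\kappa d/\delta)^C\,e^{-n/C}\le1 .\tag{9}$$

We use this finitely many times.

Call a solution $x$ of (3) *regular* if it has the following three properties.

- (R1) $|\nabla V(x(0))|+|\dot x(0)|\le b/3$.
- (R2) $\|\nabla V(x)-q\|_\infty\le\zeta$ for some $q$ that is a polynomial of degree less than $n$ on each cell.
- (R3) $r\big(2\sup_t\|\dot x(t)\|_*+2,\ 2\|\dot x\|_\infty+2\big)\le\zeta$.

**Lemma 2.7.** *Under S1, a trajectory started from $\nu\otimes\mathcal N(0,I)$ is regular with probability at least $1-e^{-n/2}$.*

**Lemma 2.8.** *Suppose that $\lambda I\preceq\nabla^2V\preceq I$ for some $\lambda\in(0,1]$, and that $|\nabla V(0)|\le\sqrt d$. Then the last-stage procedure accepts a point of law $\nu$. It uses at most $1+pe^p$ gradient evaluations in expectation, where $p=2(1-\lambda)d/\lambda^2$.*

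The main estimate says that a successful run is always accurate and that runs rarely fail.

**Proposition 2.9.** *A successful run satisfies $|\widehat X_0-X_0|\le\delta$. The run of level $\ell$ fails with probability at most $e^{-\ell}$. In expectation, $\mathrm{Approx}(\delta)$ makes at most $C\kappa\ell_0(\delta)$ transitions and at most $C\alpha\kappa\,\ell_0(\delta)^4(1+\Lambda(\delta))$ gradient evaluations.*

*Proof.* Write $D_k=|\widehat X_k-X_k|$.

**Step 1: accuracy.** Lemmas 2.4 and 2.6 give $D_{k-1}\le\rho D_k+\mathcal E(z^{(k)})$. If (8) holds, then Lemma 2.5 gives $D_N\le|\widehat X_N|+R_N$. Therefore

$$D_0\le\frac\delta2+\frac1{1-\rho}\cdot\frac\delta{36\kappa}=\delta .$$

**Step 2: tracking the stationary chain.** Consider the event that $T\le N$ and that the trajectories from $(X_k,v_k)$, $1\le k\le2N$, are all regular. By Lemmas 2.5 and 2.7 and by (9), its complement has probability at most $e^{-N}+2Ne^{-n/2}\le e^{-\ell}$. We show that (8) holds on this event.

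Fix $k$. Let $x$ be the trajectory from $(X_k,v_k)$, and take $q$ from (R2). Let $\bar x$ and $\bar z$ be the fixed points of (5) for the data $(X_k,v_k)$ and $(\widehat X_k,v_k)$. Since $\mathcal Iq=q$,

$$\bar x-x=-\mathcal K\mathcal I[\nabla V(\bar x)-\nabla V(x)]+(\mathcal K-\mathcal K\mathcal I)[\nabla V(x)-q].$$

Lemma 2.4 now gives $\|\bar x-x\|_\infty\le2\zeta$. It also gives $\|\bar z-\bar x\|_\infty\le2D_k$.

Let $z_i$ be the iterates (5) for the data $(\widehat X_k,v_k)$. By Lemma 2.4 and (R1),

$$\|z_0-\bar z\|_\infty\le\|\nabla V(z_0)\|_\infty\le b+D_k .$$

For $i\in\{n-1,n\}$, it follows from (9) that

$$\|z_i-\bar z\|_\infty\le2^{1-n}(b+D_k)\le\zeta+\frac{D_k}{36\kappa}.$$

Since $|\bar z(1)-\bar x(1)|\le\rho D_k$, we obtain

$$D_{k-1}\le\Big(1-\frac1{36\kappa}\Big)D_k+3\zeta .$$

We have $D_{2N}\le R_{2N}$. So for $k\le N$, again by (9),

$$D_k\le e^{-n/36}R_{2N}+108\kappa\zeta\le109\kappa\zeta .$$

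In particular $|\widehat X_N|\le2R_N$, and (9) yields the second condition in (8).

**Step 3: the certificates are small.** Let $1\le k\le N$. For $i\in\{n-1,n\}$, Step 2 gives $\|z_i-x\|_\infty\le3D_k+3\zeta\le330\kappa\zeta$. The curve $z=z_n$ satisfies

$$\ddot z+\nabla V(z)=[\nabla V(z_n)-q]-\mathcal I[\nabla V(z_{n-1})-q].$$

Hence $\|\ddot z+\nabla V(z)\|_\infty\le331(n+1)\kappa\zeta\le662n\kappa\zeta$.

The curves $z$ and $x$ have the same initial velocity, so

$$\|\dot z-\dot x\|_\infty\le\|\ddot z-\ddot x\|_\infty\le662n\kappa\zeta+330\kappa\zeta\le1 .$$

By (R3) and $\|\cdot\|_*\le|\cdot|$, we conclude that $\mathcal E(z)\le1324n\kappa\zeta+3\zeta\le\delta/(36\kappa)$.

**Step 4: cost.** The run of level $\ell$ makes $2N\le C\kappa\ell$ transitions and at most

$$2NM(n^2+4\bar n+1)\le C\alpha\kappa\ell^4(1+\Lambda(\delta))$$

gradient evaluations. Level $\ell+1$ is reached with probability at most $e^{-\ell}$. Summing over $\ell\ge\ell_0$ proves the claim. ∎

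**Proposition 2.10.** *The observation procedure stops almost surely and accepts a point of law $\nu*\mathcal N(0,I)$. In expectation it makes at most $C\kappa\ell_0(\delta_0)$ transitions and at most $C\alpha\kappa\,\ell_0(\delta_0)^4(1+\Lambda(\delta_0))$ gradient evaluations.*

*Proof.* Condition on $(v_k)_{k\ge1}$. This fixes $X_0$, every $X^{(i)}$, and the cost of computing each $X^{(i)}$.

**Step 1: the law.** Consider the ideal test that accepts when $W\ge|y-X_0|^2$. Put $a=y-X^{(0)}$ and $u=X_0-X^{(0)}$, so that $|u|^2\le1/d$. Then

$$|y-X_0|^2-|\xi|^2=\frac{|a|^2}{d+1}-2\langle a,u\rangle+|u|^2\ge-d|u|^2\ge-1 .$$

Given $y$, the ideal test therefore accepts with probability $\exp(-\frac12(|y-X_0|^2-|\xi|^2+1))$. Multiplying by the proposal density gives

$$e^{-1/2}(1+1/d)^{-d/2}\cdot(2\pi)^{-d/2}e^{-|y-X_0|^2/2}.$$

So each proposal is accepted with probability at least $1/e$, and the accepted point has law $\mathcal N(X_0,I)$. Since $\big||y-X_0|-s_i\big|\le\delta_i$, every decision of the algorithm agrees with the ideal test.

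**Step 2: the cost.** A proposal is undecided at index $i$ only if $W$ lies in an interval of length at most $4\delta_i(s_i+\delta_i)\le4\delta_i(\sqrt2|\xi|+3)$. Given $\xi$, the density of $W$ is at most $1/2$. So this has probability at most $2\delta_i(\sqrt{2d}+3)\le9\cdot2^{-i}$, and each proposal is decided almost surely.

The expected number of proposals is at most $e$. Hence $X^{(i+1)}$ is needed with conditional probability at most $9e\,2^{-i}$, whatever the velocities are. Now remove the conditioning and apply Proposition 2.9. The expected number of gradient evaluations is at most

$$C\alpha\kappa\sum_{i\ge0}2^{-i}\big(\ell_0(\delta_0)+i\big)^4\big(1+2^{i/(\alpha-1)}\Lambda(\delta_0)\big).$$

Since $\alpha\ge3$, this has the stated order. Transitions are counted in the same way. ∎

*Proof of Theorem 2.1.* By Proposition 2.10, each $Y_j$ has the correct conditional law. By Lemma 2.8, the output has the conditional law of $\Theta$ given all the observations. Its law is therefore $\mu$.

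There are $J\le C\log(2d)$ observations. For each of them, $\ell_0(\delta_0)\le C\log(2\kappa d)$ and $\Lambda(\delta_0)=(\kappa^2A^\alpha)^{1/(\alpha-1)}$. The last stage has $p\le4$, so its expected cost is bounded by a constant.

It remains to count the gradient descent steps. The Hessian of $U_{j+1}$ lies between $2^jLI$ and $2^{j+1}LI$, so each step of size $(2^{j+1}L)^{-1}$ at least halves the norm of the gradient. If $y$ is the point accepted at stage $j$, then $|\nabla U_{j+1}(\theta_j)|\le\sqrt{2^jL}\,(\sqrt d+|y|)$. Lemma 2.5 gives $\mathbb E|y|\le C\kappa\sqrt d$. By Jensen's inequality, each stage needs at most $C\log(2\kappa)$ steps in expectation. ∎

*Proof of Corollary 2.2.* Substituting $\eta$ into H2 gives

$$L_\alpha d^{\alpha/2}\le\alpha!\,\widetilde C_1^{-\alpha/2}\sqrt{c/(2\widetilde C_1)}\;\epsilon .\tag{10}$$

If $\alpha\ge3$, then $A^\alpha\le(K\alpha)^\alpha\epsilon$ for some $K=K(L,c,\widetilde C_1)$. Hence $(\kappa^2A^\alpha)^{1/(\alpha-1)}=O(\alpha)$, and Theorem 2.1 applies.

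The case $\alpha\le1$ cannot occur, because $U$ and $\nabla U$ are unbounded. If $\alpha=2$, then $L_2\ge m$, so (10) bounds $d$ by a constant. In that case apply Lemma 2.8 at stage $0$ with $\lambda=1/\kappa$. ∎

**Remark 2.11.** For a deterministic budget, perform one run of level $\ell=4\ell_0(\delta)$ at stage $0$. Take $\widehat X_0$ if it succeeds, and $0$ otherwise. By Lemma 2.5 and Proposition 2.9, the mean squared distance to $X_0$ is at most $\delta^2+C\kappa^2d\,e^{-\ell/2}\le C\delta^2$. Under H2 with $\alpha\ge3$ and $\delta$ of order $\epsilon$, (10) gives $\Lambda(\delta)=O(\alpha)$. Wasserstein accuracy $\epsilon$ therefore costs $O(\log(2d/\epsilon))$ transitions and $O(\alpha^2\log^4(2d/\epsilon))$ gradient evaluations on every execution.

### 2.2. Exact Monte Carlo Algorithm for Analytic Potentials

#### 2.2.1. The algorithm and its cost

In regression models the Hessian can change over unit distances, and then $A$ is at least of order $\sqrt d$. It changes that quickly only in special directions, along which a Gaussian velocity has small components. The next condition expresses this. A third-order condition of the same kind appears in [MV18].

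**Condition S2.** $U\in C^\infty$. There are a seminorm $\|\cdot\|_*\le|\cdot|$, which the algorithm can evaluate, and a constant $B$ such that

$$\big\|\nabla^{k+2}U(\theta)[u_1,\dots,u_k]\big\|_{\rm op}\le L\,k!\,B^k\prod_{i=1}^k\|u_i\|_*$$

for all $k\ge1$ and all $\theta,u_1,\dots,u_k$. We fix $\omega\ge\max\{1,\mathbb E\|\xi\|_*\}$ and put $A_*=B\omega/\sqrt m$.

**Theorem 2.12.** *Under H1 and S2, $\mu$ can be sampled exactly, using only $\nabla U$, with at most*

$$C\kappa(1+A_*)\log^5\big(2\kappa d(1+A_*)\big)$$

*gradient evaluations in expectation.*

#### 2.2.2. Derivation of the sampling scheme

Put $\beta=B/\sqrt L$, so that $\beta\omega\sqrt\kappa=A_*$. At every stage the normalized potential satisfies

$$\big\|\nabla^{k+2}V(x)[u_1,\dots,u_k]\big\|_{\rm op}\le k!\,\beta^k\prod_i\|u_i\|_* .\tag{11}$$

By Taylor's formula, (2) then holds for every $\alpha\ge3$.

We use the scheme of Section 2.1.2 with this $\beta$ and this seminorm, and with two changes. Each run takes $\alpha=n+2$, and (7) is replaced by

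$$\ell_0(\delta)=\lceil\log(3\kappa d(1+A_*)/\delta)\rceil,\qquad\Lambda(\delta)=A_* .$$

With these choices, (9) holds with $n\kappa d(1+A_*)/\delta$ in place of $n\kappa d/\delta$.

#### 2.2.3. Proofs

The only new input is the following lemma, which is proved in Appendix B.

**Lemma 2.13.** *Under S2 and with these parameters, a trajectory started from $\nu\otimes\mathcal N(0,I)$ is regular with probability at least $1-e^{-n/2}$.*

*Proof of Theorem 2.12.* Lemmas 2.4, 2.5 and 2.8 do not use S1, and Lemma 2.6 uses it only through (2). So Steps 1–3 of Proposition 2.9 apply with Lemma 2.13 in place of Lemma 2.7. Now $\bar n\le Cn^2$, so a run of level $\ell$ costs at most $C\kappa\ell^4(1+A_*)$ gradient evaluations. The series in Proposition 2.10 becomes

$$C\kappa(1+A_*)\sum_{i\ge0}2^{-i}(\ell_0(\delta_0)+i)^4 .$$

Summing over the stages as in the proof of Theorem 2.1 gives the result. ∎

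### 2.3. A Lower Bound for Exact Sampling

**Theorem 2.14.** *Fix $d\ge1$, $\alpha\ge3$ and $A>0$. Let $\mathcal U$ be the class of smooth potentials with $\nabla U(0)=0$ that satisfy H1 with $m=1$ and $L=3$, and S1 with parameter $A$. Consider a randomized algorithm whose queries return all derivatives of $U$ of order at least one at a chosen point. Suppose that it samples exactly for every $U\in\mathcal U$. Then on $U_0(\theta)=|\theta|^2$ its expected number of queries is at least*

$$\frac{\min\{A,\sqrt d\}}{1280\,\alpha}-1 .$$

Taking $\alpha=3$ and $A=\sqrt d$ gives the bound $\Omega(\sqrt d)$ under H1 alone. For $\alpha$ of order $\log d$ and $1\le A\le\sqrt d$, Theorems 2.1 and 2.14 show that the complexity on $\mathcal U$ is $A$, up to powers of $\log d$.

*Proof.* We raise the potential by a constant on a ball. Derivatives reveal this change only in a thin shell, which a fast algorithm usually misses.

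Put $R=\sqrt d/20$, $w=32\alpha\max\{1,\sqrt d/A\}$ and $K=\lfloor R/w\rfloor-1$. The claimed bound equals $R/(2w)-1$, so we may assume $K\ge1$. Let $\mu_0=\mathcal N(0,I/2)$. Bounding its density by $\pi^{-d/2}$ shows that every ball of radius $2R$ has $\mu_0$-mass at most $(8eR^2/d)^{d/2}\le1/4$.

**Step 1: the perturbations.** Take a smooth function that decreases from $1$ to $0$ within $[0,1/2]$. Convolve it $\alpha$ times with the uniform density on $[0,1/(2\alpha)]$. The result $\chi$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and $|\chi^{(i)}|\le(4\alpha)^i$ for $i\le\alpha$. For $|z|\ge R$ and $1\le j\le K$, set

$$U_{z,j}=U_0+3\chi\circ a,\qquad a(\theta)=\frac{|\theta-z|^2-j^2w^2}{(2j+1)w^2}.$$

The derivatives of $U_{z,j}$ and $U_0$ agree outside the shell $S_j=\{jw<|\theta-z|<(j+1)w\}$. In particular, they agree at the origin.

Along a unit-speed line in $S_j$, we have $|a'|\le2/w$, $|a''|\le1/w^2$ and $a'''=0$. For $k\le\alpha$, the chain rule gives

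$$|(\chi\circ a)^{(k)}|\le\sum_{i\le k/2}\binom k{2i}(2i-1)!!\,(4\alpha)^{k-i}\,2^{k-2i}w^{-k}\le\Big(\frac{16\alpha}w\Big)^k,$$

where we used $(2i-1)!!\le\alpha^i$. The cases $k=2$ and $k=\alpha$ show that $U_{z,j}\in\mathcal U$.

Let $\mu_{z,j}\propto e^{-U_{z,j}}$. Its normalizing constant is at least $3/4$ of that of $\mu_0$. On the ball $\mathbb B(z,w)$ we have $\chi\circ a=1$. Hence

$$\mu_{z,j}(\mathbb B(z,w))\le\tfrac43e^{-3}\mu_0(\mathbb B(z,w))\le\tfrac1{10}\mu_0(\mathbb B(z,w)).$$

**Step 2: comparison.** Let $\Theta$ be the output on $U_0$, and let $\mathsf Q$ be the number of queries. An execution with no query in $S_j$ is unchanged when $U_0$ is replaced by $U_{z,j}$. Exactness for $U_{z,j}$ therefore gives

$$\mathbb P\big(\Theta\in\mathbb B(z,w),\ \text{no query in }S_j\big)\le\tfrac1{10}\mu_0(\mathbb B(z,w)).$$

The shells are disjoint, so averaging over $j$ yields

$$\mathbb E\big[\mathbf 1_{\{|\Theta-z|<w\}}(1-\mathsf Q/K)_+\big]\le\tfrac1{10}\mu_0(\mathbb B(z,w)).$$

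Integrate over $\{|z|\ge R\}$ and divide by the volume of a ball of radius $w$. Since $w\le R$, we get

$$\mathbb E\big[\mathbf 1_{\{|\Theta|\ge2R\}}(1-\mathsf Q/K)_+\big]\le\tfrac1{10}.$$

Because $\Theta\sim\mu_0$, the left side is at least $3/4-\mathbb E\mathsf Q/K$. Thus $\mathbb E\mathsf Q\ge K/2\ge R/(2w)-1$. ∎

## 3. Examples

### 3.1. Bayesian linear regression and slowly varying Hessians

Linear regression with Gaussian noise and prior has a quadratic potential, so $A=0$. Even Gaussian targets require of order $\log d$ gradient queries [CDL+23]. The dependence on $d$ in Theorem 2.1 therefore cannot be removed altogether.

More generally, let $U(\theta)=d\,u(\theta/\sqrt d)$, where $u$ satisfies H1 and $\|\nabla^ku\|_{\rm op}\le K^kk!$ for all $k\ge3$. Then $A\le K\alpha\,d^{1/\alpha}/\sqrt L$. With $\alpha=3+\lceil\log d\rceil$ and $K,m,L$ fixed, Theorem 2.1 gives an exact sample for $O(\log^7(2d))$ expected gradient evaluations.

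### 3.2. Bayesian logistic regression

Take data $(a_i,y_i)\in\mathbb R^d\times\{0,1\}$, $1\le i\le\mathsf n$, and let

$$U(\theta)=\sum_{i=1}^{\mathsf n}\big(\phi(\langle a_i,\theta\rangle)-y_i\langle a_i,\theta\rangle\big)+\frac m2|\theta|^2,\qquad\phi(s)=\log(1+e^s).$$

The function $\phi''(s)=1/(4\cosh^2(s/2))$ is bounded by $1$ on the strip $|\operatorname{Im}s|\le1$. Cauchy's estimate gives $|\phi^{(k+2)}|\le k!$ on $\mathbb R$. For $k\ge1$,

$$\nabla^{k+2}U(\theta)[u_1,\dots,u_k]=\sum_i\phi^{(k+2)}(\langle a_i,\theta\rangle)\prod_l\langle a_i,u_l\rangle\;a_ia_i^\top .$$

So H1 and S2 hold with

$$L=m+\Big\|\sum_ia_ia_i^\top\Big\|_{\rm op},\qquad B=\max_i|a_i|,\qquad\|u\|_*=\frac{\max_i|\langle a_i,u\rangle|}B,\qquad\omega=\sqrt{2\log(2\mathsf n)}.$$

Since $B^2\le L$, we have $A_*\le\sqrt{2\kappa\log(2\mathsf n)}$. For every design, Theorem 2.12 gives an exact posterior sample for $\kappa^{3/2}\,\mathrm{polylog}(\kappa,d,\mathsf n)$ expected gradient evaluations. By comparison, the polylogarithmic guarantee of [LSV18] is approximate and assumes incoherence.

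## 4. Conclusion

Under the hypotheses of the main theorem of [DGI+25], the powers of $d$ and $1/\epsilon$ can be replaced by a power of $\log d$, with an output that has exactly the target law. The same holds for potentials that are analytic in a weak seminorm, including logistic regression.

We have not optimized the constants or the logarithmic powers, and we have not tested the algorithm numerically. For fixed $\alpha$ and large $A$, a gap remains between the upper bound $A^{\alpha/(\alpha-1)}$ and the lower bound $\min\{A,\sqrt d\}$. The lower bound does not cover algorithms that also evaluate $U$. We also do not know whether the factor $\kappa$ can be reduced to $\sqrt\kappa$ for exact sampling.

## Appendix A. Supporting Results for Section 2.1

*Proof of Lemma 2.4.* We treat the exact and numerical equations together. In the exact case, put $\mathcal A=\mathcal K$ and $\sigma(dt)=(1-t)\,dt$. In the numerical case, put $\mathcal A=\mathcal K\mathcal I$, and let $\sigma$ give mass $w_i(1-t_i)$ to $t_i$, where $t_i$ and $w_i$ are the nodes and weights of the composite Gauss rule. In both cases $\sigma$ is a positive measure of mass $1/2$.

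The Gauss rule is exact up to degree $2n-1$ on each cell. It therefore integrates $(1-t)\mathcal If$ and $(1-t)|\mathcal If|^2$ exactly. With the Cauchy–Schwarz inequality, this gives in both cases

$$\mathcal Af(1)=\int f\,d\sigma,\qquad\|\mathcal Af\|_\infty\le\Big(\frac12\int|f|^2d\sigma\Big)^{1/2}\le\frac12\|f\|_\infty .\tag{12}$$

Exactness also shows that the mean of $|\mathcal If|^2$ over a cell is at most $\|f\|_\infty^2$. The orthonormal Legendre polynomial of degree $k$ is bounded by $\sqrt{2k+1}$, and $\sum_{k<n}(2k+1)=n^2$. Hence $\|\mathcal If\|_\infty\le n\|f\|_\infty$.

Now take two solutions with the same initial velocity. Let $u$ be their difference, $u_0=u(0)$, and $g$ the difference of the gradients along them. Then $u=u_0-\mathcal Ag$. Put $S=\int\langle u,g\rangle\,d\sigma$. Co-coercivity and strong convexity give

$$\int|g|^2d\sigma\le S,\qquad\int|u|^2d\sigma\le\kappa S .$$

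It follows that $\int|g|\,d\sigma\le\sqrt{S/2}$ and, by (12), that $\|u-u_0\|_\infty\le\sqrt{S/2}$. Therefore

$$|u(1)|^2=|u_0|^2-2S+2\int\langle u-u_0,g\rangle\,d\sigma+\Big|\int g\,d\sigma\Big|^2\le|u_0|^2-\frac S2 .$$

The triangle inequality in $L^2(\sigma)$ gives $|u_0|/\sqrt2\le\sqrt{\kappa S}+\sqrt S/2\le\frac32\sqrt{\kappa S}$. So $S\ge2|u_0|^2/(9\kappa)$, and

$$|u(1)|^2\le\Big(1-\frac1{9\kappa}\Big)|u_0|^2\le\rho^2|u_0|^2 .\qquad∎$$

*Proof of Lemma 2.5.* By (1), (3) and Lemma 2.4, $|\Phi(0,v)|\le2|v|+\sqrt d$. The terms of index $i-1$ and $i$ in (4) thus differ by at most $\rho^{i-k-1}(2|v_i|+\sqrt d)$. Hence the limit exists almost surely, and

$$|X_k|\le\sum_{i>k}\rho^{i-k-1}(2|v_i|+\sqrt d).$$

Minkowski's inequality gives the moment bound. If $k\ge T$, the sum is at most $5\sqrt d\,(k+1)(1-\rho)^{-2}=R_k$. For $k\ge1$, Gaussian concentration gives $\mathbb P(T>k)\le\sum_{i>k}e^{-i^2/2}\le e^{-k}$.

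The Hamiltonian flow preserves $\nu\otimes\mathcal N(0,I)$. Replace the point $0$ in (4) by an independent sample from $\nu$. Every term then has law $\nu$, and by contraction the limit is unchanged. So $X_k\sim\nu$. Finally, $X_k$ depends only on $(v_i)_{i>k}$. ∎

*Proof of Lemma 2.6.* Let $f$ be a real polynomial of degree at most $\bar n$. Bernstein's inequality says that $|\frac d{d\varphi}f(\cos\varphi)|\le\bar n\sup_{[-1,1]}|f|$. Every angle in $[0,\pi]$ is within $\pi/(8\bar n)$ of a grid angle, and $\pi/8<1/2$. So on each cell the supremum of such a polynomial is at most twice its maximum over $\mathcal G$. Applying linear functionals extends this to vector-valued polynomials and to any seminorm.

Let $r_0$ be the value of $r$ in (6), and put $\Delta=\ddot z+\nabla V(z)$. Fix a cell with left endpoint $t_0$. Apply the grid bound to $\dot z$ and use (2). This shows that $\Delta$ differs by at most $r_0$ from

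$$\ddot z+Q_{z(t_0)}(z-z(t_0)),$$

which is a polynomial of degree at most $\bar n$. A second use of the grid bound gives

$$\|\Delta\|_\infty\le2\big(\max_{\mathcal G}|\Delta|+r_0\big)+r_0=\mathcal E(z).$$

Since $z=y+tv-\mathcal K[\nabla V(z)-\Delta]$, comparison with (3) gives $\|z-x\|_\infty\le\frac12\|z-x\|_\infty+\frac12\|\Delta\|_\infty$. Hence $\|z-x\|_\infty\le\mathcal E(z)$. ∎

*Proof of Lemma 2.7.*

**Step 1: property (R1).** This step uses only (1). Smoothness gives

$$e^{-V(x)+\langle u,\nabla V(x)\rangle}\le e^{-V(x-u)+|u|^2/2},$$

and so $\mathbb E_\nu e^{\langle u,\nabla V\rangle}\le e^{|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I/2)$ yields $\mathbb E_\nu e^{|\nabla V|^2/4}\le2^{d/2}$. The Gaussian velocity satisfies the same bound. Each of $|\nabla V(x(0))|$ and $|\dot x(0)|$ therefore exceeds $2\sqrt{d+n}$ with probability at most $e^{-n}$. Thus (R1) fails with probability at most $2e^{-n}$.

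Under (R1), equation (3) gives $\|\nabla V(x)\|_\infty\le b/3+\frac12\|\nabla V(x)\|_\infty$. Consequently,

$$\|\nabla V(x)\|_\infty\le2b/3,\qquad\|\dot x\|_\infty\le b .\tag{13}$$

**Step 2: polynomial approximation.** Put $r_1=\beta^{\alpha-2}(4hb)^{\alpha-1}$. We claim that under (13), on each cell $[t_0,t_0+h]$, the function $\nabla V(x)$ is within $4b2^{-n}+2r_1$ of a polynomial of degree less than $n$.

If $4\beta hb\ge1$, the constant $\nabla V(x(t_0))$ has error at most $hb\le r_1$. Assume from now on that $4\beta hb<1$.

Kolmogorov's inequality [Kol39] states that, for $f\in C^l(\mathbb R)$ and $0<k<l$,

$$\sup|f^{(k)}|\le\tfrac\pi2\,(\sup|f|)^{1-k/l}(\sup|f^{(l)}|)^{k/l}.$$

Apply it with $l=\alpha-2$ to the second derivative of $V$ along each unit-speed line. This gives $\|\nabla^{k+2}V\|_{\rm op}\le2\beta^k$ for $0\le k\le\alpha-2$.

Let $Q=Q_{x(t_0)}$ and $\tau=2h\le1/4$. For a power series $y(s)=\sum_ky_ks^k$ with vector coefficients, write $[y]=\sum_k|y_k|\tau^k$. On the ball $[y]\le4hb$,

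$$[Q(y)-Q(\tilde y)]\le\sum_{k\ge1}\frac{2(4\beta hb)^{k-1}}{(k-1)!}\,[y-\tilde y]\le2e\,[y-\tilde y].$$

In particular $[Q(y)]\le b+8ehb\le4b$.

We have $[\mathcal Kf]\le\frac{\tau^2}2[f]$. So the map $y\mapsto s\,\dot x(t_0)-\mathcal K[Q(y)]$ has Lipschitz constant $e\tau^2<1$ on this ball. It maps the ball into itself, because $\tau b+2\tau^2b\le2\tau b=4hb$. Let $y$ be its fixed point. Truncating the series of $Q(y)$ at degree $n-1$ causes an error of at most $4b2^{-n}$ on $[0,h]$.

Compare $y$ with $u(s)=x(t_0+s)-x(t_0)$. They have the same initial position and velocity. Taking suprema over $[0,h]$ and using (2), we find

$$\sup|\ddot u-\ddot y|\le\sup|u-y|+r_1\le\tfrac{h^2}2\sup|\ddot u-\ddot y|+r_1 .$$

Hence $|\nabla V(x)-Q(y)|=|\ddot u-\ddot y|\le2r_1$, which proves the claim.

**Step 3: the parameters.** We have $b\le17\sqrt{dn}$ and $\alpha-1\ge2$. For large $C_0$, the choice of $M$ gives

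$$r_1\le\frac{A^\alpha}{\sqrt d}\big(68\sqrt n\,h\big)^{\alpha-1}\le\frac\delta{\kappa^2}\Big(\frac{68}{C_0\sqrt n}\Big)^{\alpha-1}\le\frac{68^2\,\delta}{C_0^2\kappa^2n}\le\frac\zeta4 .$$

By (9), $4b2^{-n}\le\zeta/2$. This proves (R2). Property (R3) follows from (13), since $2b+2\le4b$ and $r(4b,4b)=r_1$. The failure probability is at most $2e^{-n}\le e^{-n/2}$. ∎

*Proof of Lemma 2.8.* The Hessian bounds give $0\le\psi_x(s)\le(1-\lambda)|x|^2$ on $[0,1]$. A proposal $x$ is therefore accepted with probability

$$\exp\Big(-\int_0^1\psi_x\Big)=\exp\Big(-V(x)+V(0)+\langle\nabla V(0),x\rangle+\frac\lambda2|x|^2\Big).$$

Multiplying by the proposal density gives a constant multiple of $e^{-V(x)}$.

The expected number of Poisson points per proposal is $(1-\lambda)\mathbb E|x|^2\le p$, and each point needs one gradient evaluation. By Jensen's inequality, the acceptance probability is at least $e^{-p}$. Wald's identity and one evaluation of $\nabla V(0)$ give the bound. ∎

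## Appendix B. Details of the Analytic Case

We use the following inequality. Let $F:\mathbb R^{2d}\to\mathbb R^d$ be smooth, with $F$ and $DF$ of polynomial growth. For every seminorm $\|\cdot\|$ and every $p\ge1$, under $\nu\otimes\mathcal N(0,I)$,

$$\big(\mathbb E\|F-\mathbb EF\|^p\big)^{1/p}\le\frac\pi2\sqrt\kappa\,\big(\mathbb E\|\xi\|^p\big)^{1/p}\big(\mathbb E\|DF\|_{\rm op}^p\big)^{1/p}.\tag{14}$$

It follows from two published results.

- By Caffarelli's theorem [Caf00], a measure whose potential has Hessian at least $\kappa^{-1}I$ is the image of the standard Gaussian under a $\sqrt\kappa$-Lipschitz map $\Psi$.
- By the Maurey–Pisier inequality [Pis86], $\mathbb E\varphi(f(g)-\mathbb Ef(g))\le\mathbb E\varphi(\frac\pi2Df(g)g')$. Here $\varphi$ is convex, $f$ is locally Lipschitz and integrable, and $g,g'$ are independent standard Gaussian vectors.

Take $f=F\circ\Psi$ and $\varphi=\|\cdot\|^p$. For a fixed matrix $G$, the vector $\|G\|_{\rm op}\,\xi$ has the law of $Gg'$ plus an independent centered Gaussian vector. Jensen's inequality then gives $\mathbb E\|Gg'\|^p\le\|G\|_{\rm op}^p\,\mathbb E\|\xi\|^p$, and (14) follows.

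*Proof of Lemma 2.13.* Step 1 in the proof of Lemma 2.7 still applies. So (R1) and (13) hold outside an event of probability $2e^{-n}$.

**Step 1: property (R3).** At each fixed time, $\dot x(t)$ is standard Gaussian. By Gaussian concentration, $\|\dot x(t)\|_*\le\omega+\sqrt{2n}$ at all times $i/\lceil b\rceil$, $0\le i<\lceil b\rceil$, outside an event of probability $\lceil b\rceil e^{-n}$. Since $|\ddot x|\le b$ by (13), we then have

$$2\sup_t\|\dot x(t)\|_*+2\le2\omega+2\sqrt{2n}+4\le9\omega\sqrt n .$$

Moreover $9\beta h\omega\sqrt n\le9A_*h\sqrt n\le1/2$. Since $\alpha-2=n$, the left side of (R3) is at most $2^{-n}(2b+2)$. This is at most $\zeta$ by (9).

**Step 2: the Taylor coefficients are centered.** Regard $c_k=x^{(k)}(0)/k!$ as a function of $(x(0),\dot x(0))$, and put $G_k=Dc_k$. Every derivative of $V$ of order at least two is bounded, so $c_k$ and $G_k$ have polynomial growth. By stationarity, the law of $x^{(k)}(t)$ does not depend on $t$. For $k\ge1$ it follows that

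$$k!\,\mathbb Ec_k=\int_0^1\mathbb Ex^{(k)}(t)\,dt=\mathbb E\big[x^{(k-1)}(1)-x^{(k-1)}(0)\big]=0 .$$

Thus (14) bounds $c_k$ in terms of $G_k$.

**Step 3: a recursion for the moments.** Let $H_i$ be the $i$-th Taylor coefficient of $t\mapsto\nabla^2V(x(t))$ at $0$. Differentiating $\ddot x=-\nabla V(x)$ with respect to the initial data gives

$$(k+1)(k+2)\,G_{k+2}=-\sum_{i=0}^kH_iG_{k-i},\qquad\|G_0\|_{\rm op}=\|G_1\|_{\rm op}=1 .$$

We have $\|H_0\|_{\rm op}\le1$. For $i\ge1$, the chain rule and (11) give

$$\|H_i\|_{\rm op}\le\sum_{l\ge1}\ \sum_{\substack{i_1+\dots+i_l=i\\ i_1,\dots,i_l\ge1}}\ \prod_{s=1}^l\beta\|c_{i_s}\|_* .$$

Let $p=n+2$. For $1\le k\le p$, let $\mathsf c_k$, $\mathsf g_k$ and $\mathsf h_k$ be the $L^{p/k}$ norms of $\beta\|c_k\|_*$, $\|G_k\|_{\rm op}$ and $\|H_k\|_{\rm op}$. Put $\mathsf g_0=\mathsf h_0=1$ and $\vartheta=1+5A_*\sqrt p$.

Gaussian concentration gives $(\mathbb E\|\xi\|_*^p)^{1/p}\le\omega+2\sqrt p\le3\omega\sqrt p$. So (14) and Hölder's inequality yield, for indices up to $p$,

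$$\mathsf c_k\le\vartheta\,\mathsf g_k,\qquad\mathsf h_i\le\sum_{l\ge1}\ \sum_{i_1+\dots+i_l=i}\ \prod_s\mathsf c_{i_s},\qquad\mathsf g_{k+2}\le\frac12\sum_{i=0}^k\mathsf h_i\,\mathsf g_{k-i}.$$

Put $\tau=1/(4\vartheta)$ and $\Sigma_k=\sum_{i=1}^k\mathsf g_i\tau^i$. We show by induction that $\Sigma_k\le2\tau$ for $k\le p$. First, $\Sigma_1=\tau$. Suppose that $\Sigma_k\le2\tau$ with $k<p$. Then

$$\sum_{i=0}^k\mathsf h_i\tau^i\le\sum_{l\ge0}(\vartheta\Sigma_k)^l\le2,\qquad\text{so}\qquad\Sigma_{k+1}\le\tau+\tau^2(1+\Sigma_k)\le2\tau .$$

In particular, $\mathbb E\|G_p\|_{\rm op}=\mathsf g_p\le\frac12(4\vartheta)^p$. Apply (14) once more, with the Euclidean norm and exponent one. This gives

$$\mathbb E|c_{n+2}|\le\sqrt{\kappa d}\,(4\vartheta)^{n+2}.$$

**Step 4: property (R2).** On each cell, let $q$ be the Taylor polynomial of degree $n-1$ of $\nabla V(x)=-\ddot x$ at the left endpoint. Then

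$$\|\nabla V(x)-q\|_\infty\le\frac{h^{n-1}}{(n-1)!}\int_0^1|x^{(n+2)}(t)|\,dt .$$

By stationarity and Step 3, the right side has expectation at most

$$(n+2)^3\sqrt{\kappa d}\,(4\vartheta)^3(4\vartheta h)^{n-1}.$$

For large $C_0$ we have $4\vartheta h\le20\sqrt{n+2}/(C_0n)\le e^{-3}$. By the form of (9) in Section 2.2.2, the expectation is then at most $\zeta e^{-n}$. Markov's inequality shows that (R2) fails with probability at most $e^{-n}$.

The total failure probability is at most $(3+\lceil b\rceil)e^{-n}$, which is at most $e^{-n/2}$ by (9). ∎
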